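# Tracking Who Is Present in Open and Anonymous Multiagent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multiagent system, an agent must maintain a belief about which of its neighbors are present. Anonymous observations tell it how many are present but not who, so this belief couples all $N$ neighbors even when they come and go independently. We ask when the belief can be computed efficiently, and we find a sharp threshold. Let each neighbor leave with probability $\ell$ and return with probability $r$, where both may vary with the neighbor and the time. If $(2-\ell)(2-r)\ge 2$ throughout, the true posterior can be sampled to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The counts may be exact or have any log-concave noise. Conversely, every strictly positive presence model other than a Markov chain satisfying this inequality makes it NP-hard to tell whether a given neighbor is very probably present or very probably absent. The same boundary governs fixed-depth online planning.

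## 1 Introduction

An agent that shares a task with others needs to know which of them are available. Under **agent openness**, availability changes over time. A firefighting robot, for instance, withdraws to refill its suppressant and comes back later. Its peers may notice that one fewer robot is working without knowing which one left. Identity still matters, because robots differ in how soon they return.

Chandrasekaran et al. (2016) studied planning with a few such neighbors. Eck et al. (2020) scaled it to many. They store each neighbor's presence inside the model of that neighbor, exploit anonymity, and run tree search from a particle belief. The description of the problem then grows linearly in $N$. Their guarantees bound the error from modeling only some neighbors, and they take the belief as given. But that belief is a distribution over $2^N$ presence patterns.

In this paper, we ask **for which ways of coming and going an agent can track who is present from head counts**. One might expect the problem to be always hard, or to be easy exactly when presence is positively correlated over time. Unless NP = RP, neither is true.

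We establish (*i*) a polynomial-time posterior sampler for heterogeneous Markov neighbors up to an explicit turnover threshold, (*ii*) a dichotomy showing that every other strictly positive presence model is NP-hard to track, and (*iii*) matching statements for online planning. The sampler rests on recent advances in approximate counting, credited in Section 4. Our contributions are the encoding that makes them apply, the threshold, and the dichotomy.

## 2 Background

We describe the presence model and the algebraic facts that we use.

### 2.1 Presence and Head Counts

Let $X_{j,t}\in\{0,1\}$ indicate that neighbor $j\le N$ is present at time $t\le H$, with $X_{j,0}=0$. An instance has two ingredients.

- **Transitions.** Neighbors move independently, and $M_{j,t}(a,b)$ is the probability that $X_{j,t}=b$ given $X_{j,t-1}=a$. These known matrices may depend on anything that the subject agent has already done or observed.
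- **Observations.** The observation at time $t$ has likelihood $w_t(C_t)\in[0,1]$, where $C_t=\sum_jX_{j,t}$ is the **head count**. This is anonymity in the sense of Sonu et al. (2017), applied to presence.

The posterior over trajectories is $p(X)/L$, where

$$p(X)=\prod_{j,t}M_{j,t}(X_{j,t-1},X_{j,t})\prod_t w_t(C_t),\qquad L=\sum_Xp(X).\tag{1}$$

We assume that $L>0$. All matrix entries and likelihood values are listed as rationals, with total length $B$.

A likelihood is **log-concave** if its support is an interval and $w(c)^2\ge w(c-1)w(c+1)$. Examples are exact counts, the event that at least ten neighbors are present, and counts with binomial or discretized Gaussian errors.

### 2.2 Lorentzian Polynomials

A homogeneous polynomial of degree $n\ge2$ is **Lorentzian** if it is a limit of polynomials with positive coefficients whose partial derivatives of order $n-2$ all have signature $(+,-,\dots,-)$. Nonnegative linear forms are also Lorentzian. We use these results of Brändén and Huh (2020).

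- **(L1)** Products, nonnegative linear substitutions and nonnegative directional derivatives preserve the property (Corollary 2.32, Theorem 2.10, Corollary 2.11). So does taking the multi-affine part (Corollary 3.5).
- **(L2)** A quadratic with nonnegative coefficients is Lorentzian exactly when its Hessian has at most one positive eigenvalue.
- **(L3)** If $w$ is log-concave, then $\sum_cw(c)e_c(u_1,\dots,u_N)z^{N-c}$ is Lorentzian, where $e_c$ is the elementary symmetric polynomial (Example 2.26, Proposition 3.1).
- **(L4)** Let $\mathcal N$ map $x^\alpha$ to $x^\alpha/\alpha!$. If $\mathcal N(g)$ and $\mathcal N(g')$ are Lorentzian, so is $\mathcal N(gg')$ (Corollary 3.8).

## 3 Belief Tracking under Openness

### 3.1 Challenges of Anonymous Observations

Call a neighbor a **coin** if it is present during one known interval with probability $1/2$, and absent otherwise. Coins already defeat the usual approaches.

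First, let $N$ coins arrive together and leave at distinct times. The counts eventually reveal every coin. Suppose that a filter draws $n$ particles from the exact belief at the arrival time and afterward only propagates, reweights and resamples them. It retains a consistent particle with probability at most $n(N+1)2^{-N}$.

Second, given a bipartite graph, assign an early time to each left vertex, a late time to each right vertex, and a coin to each edge. Observe one arrival at every early time and one departure at every late time. Then $L$ is proportional to the number of perfect matchings, so computing it exactly is #P-hard (Valiant 1979).

### 3.2 The Boundary of Tractability

#### When can the belief be sampled?

Call a transition matrix **moderate** if

$$M(0,1)M(1,0)\le 2\,M(0,0)M(1,1).\tag{2}$$

With $\ell=M(1,0)$ and $r=M(0,1)$, this says that $(2-\ell)(2-r)\ge2$.

**Theorem 1 (Sampling the belief).** *Suppose that all transitions are moderate and all likelihoods are log-concave. In time polynomial in $B$ and $1/\varepsilon$, a randomized algorithm samples a trajectory within total variation distance $\varepsilon$ of the posterior. It also estimates $L$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

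The proof is in Appendix A. Every neighbor may have different dynamics, and no mixing assumption is needed. If the likelihood is a product of log-concave functions of the head counts of several frames (agent types), the posterior factorizes and the theorem applies to each frame.

To illustrate, absences in the wildfire benchmark of Eck et al. last two steps on average. With $r=1/2$, condition (2) allows $\ell\le2/3$, whereas nonnegative temporal correlation requires $\ell\le1/2$. With $\ell=r$, the threshold is $2-\sqrt2\approx0.586$.

#### Which presence models can be tracked?

A **presence model** is a fixed rational distribution $\nu$ on $\{0,1\}^d$. A $\nu$-neighbor has a known schedule of *change times* $t_0<\dots<t_d$ and independently draws a pattern $b\sim\nu$. It is present during $[t_{k-1},t_k)$ exactly when $b_k=1$, and it is absent outside $[t_0,t_d)$.

The problem Track($\nu$) gives the schedules of some $\nu$-neighbors, a feasible sequence of exact head counts up to time $H$, and one neighbor $j$. It asks for the posterior probability that $j$ is present at time $H$.

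**Theorem 2 (Dichotomy).** *Let $\nu$ give every pattern positive probability.*

1. *If $\nu$ is a Markov chain with moderate transitions, then Track($\nu$) can be solved to additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.*
2. *Otherwise, it is NP-hard to distinguish answers of at least $0.99$ from answers of at most $0.01$.*

The proof is in Appendix B. The constant 2 in (2) is therefore exact: for $d=2$ and $r=1/2$, tracking is tractable at $\ell=2/3$ and NP-hard at $\ell=0.67$. Moreover, *any* memory beyond the presence bit causes hardness, however weak it is.

The reduction also covers two features of the wildfire domain, and it shows that log-concavity cannot simply be dropped.

**Corollary 1 (Three hard variants).** *The distinction in Theorem 2(2) is NP-hard in each of these cases.*

*(a) The model $\nu$ records three steps of a suppressant cycle, full → half → empty → full, in which empty means absent. The initial level has full support, and each step advances one level with a probability in $(0,1)$.*

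*(b) All neighbors are coins, but some count double in the observed total, as helicopters do in the benchmark.*

*(c) All neighbors are coins. Some counts are exact, and the others have independent additive noise with a fixed rational law $q$ such that $q(n)^2<q(n-1)q(n+1)$ for some $n$.*

#### Regret bounds

Now give the subject agent actions $A_i$, observations $\Omega_i$ and rewards in $[0,1]$. Assume that the model can be evaluated in polynomial time from the agent's history, and that observations and rewards depend on the neighbors only through head counts.

**Corollary 2 (Online planning).** *At every history that satisfies the hypotheses of Theorem 1, a depth-$D$ policy with regret at most $\varepsilon$ under the true belief can be found with probability $0.9$ in time polynomial in $B$, $1/\varepsilon$ and $(|A_i||\Omega_i|)^D$. For every model in Theorem 2(2), achieving regret at most $0.9$ at every history is NP-hard, even for one binary decision.*

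Both corollaries are proved in Appendix C.

## 4 A Many-Agent Belief Sampler

#### Encoding the posterior

For each $j\le N$ and $1\le t\le H$, create two pairs of elements, $\{x_{j,t},y_{j,t}\}$ and $\{u_{j,t},v_{j,t}\}$. There are $m=2NH$ pairs. For $1\le t\le H+1$, *group* $t$ consists of the $x$ and $v$ elements of time $t-1$ and the $y$ and $u$ elements of time $t$, where these exist.

For a set $A$ of elements, let $U_t$ and $V_t$ count its $u$ and $v$ elements of time $t$. If $A$ contains exactly half of each group, set

$$f(A)=\prod_{j,t}M_{j,t}\big(\mathbf 1[x_{j,t-1}\in A],\,\mathbf 1[y_{j,t}\notin A]\big)\prod_tw_t(U_t)\,(N-U_t)!\,(N-V_t)!,\tag{3}$$

where $x_{j,0}$ is never in $A$. Otherwise set $f(A)=0$. We identify $f$ with its multi-affine generating polynomial. A **transversal** contains one element of each pair, and it encodes the trajectory $X_{j,t}=\mathbf 1[x_{j,t}\in A]$.

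**Lemma 1 (Encoding).** *The transversals that encode $X$ have total weight $N!^H p(X)$. If the matrices are positive and satisfy (2), and the likelihoods are positive and log-concave, then $f$ is Lorentzian. The matrices need not be stochastic.*

#### Sampling transversals

An **$ij$-defect** is a set that omits pair $i$, contains both elements of pair $j$, and contains one element of every other pair. Let $Z$ and $Z_{ij}$ be the total weights of transversals and of $ij$-defects, and let $R_{ij}=Z_{ij}/Z$. Let $\mu$ be the distribution on transversals proportional to $f$.

The **exchange chain** moves on the set $\mathcal S$ of transversals and defects of positive weight. With probability $1/2$ it stays put. Otherwise it proposes to swap a uniform element of $A$ for a uniform element outside $A$. It accepts the result $A'$ with probability $\min\{1,f(A')/f(A)\}$ if $A'\in\mathcal S$.

Multiplying both variables of each pair $i$ by a *scale* $\gamma_i>0$ preserves $\mu$ and the Lorentzian property, and it replaces $R_{ij}$ by $R_{ij}\gamma_j/\gamma_i$. Algorithm 1 uses scales to keep defects from dominating. Here $f_s$ is (3) with all matrix entries and likelihood values raised to the power $s/K$.

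> **Algorithm 1: SampleBelief**
>
> 1. Perturb the input so that it is positive.
> 2. Compute the ratios $R_{ij}$ of $f_0$, and choose scales that make them at most 2.
> 3. For $s=1,\dots,K$: assign the current scales to stage $s$. Run the chain of $f_s$ from Draw($s$) to estimate its ratios, and update the scales so that these are at most 2.
> 4. Return the trajectory encoded by Draw($K$).
>
> **Draw($s$).** Sample a transversal of $f_0$ exactly. For $s'=1,\dots,s$, run the chain of $f_{s'}$, with its assigned scales, for $\tau$ returns to the transversals. Abort if a step limit is exceeded.

Model (1) is a factorial hidden Markov model (Ghahramani and Jordan 1997), for which the standard exact algorithms are exponential in $N$. Collective graphical models (Sheldon and Dietterich 2011) avoid this by assuming identically distributed individuals. The closest work on heterogeneous binary agents observed through counts is by Ju et al. (2021), who design improved particle filters. We know of no earlier polynomial guarantee for (1) over arbitrary histories.

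Annealing with defects originates with Jerrum et al. (2004). OpenAI (2026a) and Chen and Liu (2026) recently gave approximation schemes for counting the common bases of two matroids, and the latter also treat Hadamard products of log-concave measures. Our transversal sampler adapts OpenAI's method of single-defect transport and trace chains, and the factorials in (3) follow the counting framework described in OpenAI (2026b). We claim no novelty for that machinery, but we prove the weighted version that we need. The hardness condition (5) below is an asymmetric form of the six-vertex condition of Cai et al. (2019).

## 5 Concluding Remarks

Head counts suffice to track heterogeneous neighbors in polynomial time when presence is Markov with moderate turnover. No other strictly positive presence model permits this unless NP = RP. Designers therefore face a real choice: a two-state model of each neighbor admits guaranteed inference, while a more detailed suppressant model can lose it.

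The results have limits. The sampler's polynomial is large, and we have not implemented it. It assumes that whatever drives the neighbors' transition probabilities is observed. The hardness results use individual schedules and worst-case histories, so they leave typical histories open.

## Appendix A: Proof for Theorem 1

**Strategy.** We first prove Lemma 1. Lemmas 2–5 then analyze the exchange chain for any paired Lorentzian polynomial, following the method of OpenAI (2026a). Finally we assemble the algorithm.

**Proof of Lemma 1.** On a transversal, $U_t+V_t=N$. The size constraint of group 1 gives $U_1=C_1$. For $2\le t\le H$, that of group $t$ gives $U_t-C_t=U_{t-1}-C_{t-1}$. So $U_t=C_t$ for all $t$, and the last constraint then holds automatically. Hence $X$ is encoded by $\prod_t\binom N{C_t}$ transversals, each of weight $p(X)\prod_tC_t!(N-C_t)!$. Their total weight is $N!^Hp(X)$.

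Call a set function $\varphi$ on a ground set $E$ *good* if

$$\varphi^\sharp=\sum_{A\subseteq E}\varphi(A)\,x^A\frac{z^{|E|-|A|}}{(|E|-|A|)!}$$

is Lorentzian. By (L4), a product of good functions on disjoint ground sets is good. The terms of $\varphi^\sharp$ with $|A|=k$ give a Lorentzian polynomial: differentiate $|E|-k$ times in $z$ and set $z=0$. Since $f$ is a product over groups of such slices, it suffices to check that each factor in (3) is good.

Factors on a single element have linear $\varphi^\sharp$. The factors on the $u$ elements and on the $v$ elements of one time are good by (L3). A transition factor on $\{x_{j,t-1},y_{j,t}\}$ has

$$\varphi^\sharp=\tfrac12M(0,1)z^2+M(1,1)zx+M(0,0)zy+M(1,0)xy.$$

The $(x,y)$ block of its Hessian has eigenvalues $\pm M(1,0)$. By interlacing, the Hessian has only one positive eigenvalue exactly when its determinant is nonnegative. That determinant is

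$$M(1,0)\big(2M(0,0)M(1,1)-M(0,1)M(1,0)\big),$$

so (2) and (L2) finish the proof. □

From now on, $f$ is any multi-affine Lorentzian polynomial of degree $m$ on pairs $\{a_i,b_i\}_{i\le m}$, with $Z>0$. *Contracting* a pair means applying $\partial_{a_i}+\partial_{b_i}$ and then setting $a_i=b_i=0$. This preserves the Lorentzian property. For a function $g$ on sets, define the *energy*

$$\mathcal E(g)=\sum_{\{A,A'\}}\min\{f(A),f(A')\}\,(g(A)-g(A'))^2,$$

summed over unordered pairs in $\mathcal S$ that differ by one swap.

By the definition and (L1), $f$ is a limit of multi-affine Lorentzian polynomials whose coefficients are all positive. We prove Lemmas 2–4 for such polynomials. Lemmas 2 and 4 then extend by continuity.

**Lemma 2 (Cycles).** *The product of the ratios $R_{ij}$ around any simple directed cycle is at most $1/4$.*

**Proof.** Contract all pairs except $i$ and $j$, and substitute $a_i=b_i=s_i$ and $a_j=b_j=s_j$. This gives $Z_{ji}s_i^2+Zs_is_j+Z_{ij}s_j^2$, so $R_{ij}R_{ji}\le1/4$ by (L2).

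Now keep three pairs $i,j,k$, substitute in the same way, and differentiate in $s_k$. The Hessian is

$$\begin{pmatrix}2Z_{ji}&Z&2Z_{jk}\\ Z&2Z_{ij}&2Z_{ik}\\ 2Z_{jk}&2Z_{ik}&0\end{pmatrix}.$$

It has exactly one positive eigenvalue, so its determinant $8(ZZ_{ik}Z_{jk}-Z_{ji}Z_{ik}^2-Z_{ij}Z_{jk}^2)$ is nonnegative. Thus $R_{ij}R_{jk}\le R_{ik}$. Apply this repeatedly to shorten a cycle to length two. □

For the next lemma, take a set $F$ of fixed elements, a set $S$ of further elements called *slots*, and a set $I$ of pairs disjoint from both, with $|F|+1+|I|=m$. We use this notation.

- $\mathcal A_s$ is the family of sets $F\cup\{s\}\cup T$, where $T$ is a transversal of $I$. Its total weight is $\omega_s$.
- For $l\in I$ and slots $s\ne s'$, $Q^l_{ss'}$ is the total weight of the sets $F\cup\{s,s'\}\cup T$, where $T$ is a transversal of $I\setminus\{l\}$. We set $Q^l_{ss}=0$.
- $\mathcal E_F$ is the energy summed over swaps between sets $F\cup T\cup\{e\}$ and $F\cup T\cup\{e'\}$. Here $T$ is a transversal of $I$, and each of $e,e'$ is a slot or an element of a pair in $I$ not used by $T$.

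In our applications all of the sets in the last item lie in $\mathcal S$, so $\mathcal E_F\le\mathcal E$.

**Lemma 3 (Transport).** *If $\sum_sh_s\omega_s=0$, then the cost $c=\sum_sh_s^2\omega_s-\sum_{l\in I}h^\top Q^lh$ is nonnegative, and*

$$\Big(\sum_sh_s\sum_{A\in\mathcal A_s}f(A)g(A)\Big)^2\le c\;\mathcal E_F(g).$$

**Proof.** We use induction on $|I|$. If $I$ is empty, let $s^*$ maximize $\omega_s$. Subtracting $g(F\cup\{s^*\})$ from $g$ leaves the left side unchanged, and Cauchy–Schwarz gives the claim.

Otherwise, pick a pair $k=\{a,b\}\in I$ and form two subproblems on $I\setminus\{k\}$. The first adds $a$ to $F$ and makes $b$ a slot, and the second does the reverse. The old slots have weights $\omega_s^a$ and $\omega_s^b$, which sum to $\omega_s$. In both subproblems the new slot describes the same family of sets, of weight $z>0$.

Put $\alpha=\sum_sh_s\omega^a_s=-\sum_sh_s\omega^b_s$. Give the new slot the coefficient $-\alpha/z$ in the first subproblem and $\alpha/z$ in the second. Both subproblems now satisfy the hypothesis, and their linear forms in $g$ add up to the original one. For each $l\ne k$, the terms of $h^\top Q^lh$ that involve a new slot cancel between the two. The two costs therefore sum to

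$$c+h^\top Q^kh+2\alpha^2/z.$$

Differentiate $f$ in the elements of $F$, contract the pairs in $I\setminus\{k\}$, and set all variables outside $S\cup\{a,b\}$ to zero. The result is a Lorentzian quadratic. Its Hessian $\Gamma$ has entries $\Gamma_{ss'}=Q^k_{ss'}$, $\Gamma_{sa}=\omega_s^a$, $\Gamma_{sb}=\omega^b_s$ and $\Gamma_{ab}=z$. The vector $e_a+e_b$ has positive $\Gamma$-square and is $\Gamma$-orthogonal to $v=h+(\alpha/z)(e_a-e_b)$. By (L2),

$$0\ge v^\top\Gamma v=h^\top Q^kh+2\alpha^2/z.$$

So the two costs sum to at most $c$. The subproblems use disjoint sets of swaps, because the intersection of the two sets in a swap determines $T$. Cauchy–Schwarz completes the induction. □

**Lemma 4 (Variance bounds).** *For every $g$, we have $Z\operatorname{Var}_\mu g\le2m^2\mathcal E(g)$. If all ratios are at most 3, then $\phi_{ij}=\mathbf 1_{ij\text{-defect}}-R_{ij}\mathbf 1_{\text{transversal}}$ satisfies*

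$$\Big(\sum_{A\in\mathcal S}f(A)\phi_{ij}(A)g(A)\Big)^2\le200\,m^2Z\,\mathcal E(g).\tag{4}$$

**Proof.** We reveal a transversal one pair at a time. Suppose that the elements $F$ have been chosen. Differentiating in $F$ and setting their partners to zero leaves a Lorentzian polynomial on the other pairs, with ratios $R^F$. By Lemma 2, the arcs $l\to k$ with $R^F_{lk}>1$ form no cycle. So some unrevealed pair $k$ has $R^F_{lk}\le1$ for all $l$, and we reveal it next.

Apply Lemma 3 with the slots $a_k,b_k$, of weights $\omega,\omega'$, and with $h=(1/\omega,-1/\omega')$. The cost is

$$\frac{\omega+\omega'}{\omega\omega'}\Big(1+2\sum_lR^F_{lk}\Big).$$

If $\Delta$ is the difference between the two conditional means of $g$, it follows that $\frac{\omega\omega'}{\omega+\omega'}\Delta^2\le2m\,\mathcal E_F(g)$. By the law of total variance, the left sides sum to $Z\operatorname{Var}_\mu g$ over the decision tree. Nodes at the same depth use disjoint swaps, and there are $m$ depths. This proves the first claim.

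For (4), label pair $j$ so that the transversals containing $a_j$ have weight $Z'\ge Z/2$. Let $g'$, $\bar g$ and $g_{ij}$ be the weighted means of $g$ over these transversals, over all transversals, and over the $ij$-defects. Apply Lemma 3 with

$$F=\{a_j\},\quad S=\{a_i,b_i,b_j\},\quad h_{a_i}=h_{b_i}=-1/Z',\quad h_{b_j}=1/Z_{ij}.$$

The cost is at most $1/Z_{ij}+1/Z'+2\sum_lZ_{lj}/(Z_{ij}Z')$. Hence

$$Z_{ij}^2(g_{ij}-g')^2\le(21+36m)Z\,\mathcal E(g).$$

Also $(g'-\bar g)^2\le2\operatorname{Var}_\mu g$, so $Z_{ij}^2(g'-\bar g)^2\le36m^2Z\,\mathcal E(g)$. The left side of (4) equals $Z_{ij}^2(g_{ij}-\bar g)^2$, and the two bounds give (4). □

**Lemma 5 (The exchange chain).** *Suppose that all ratios are at most 3.*

1. *Observed only at transversals, the chain is lazy and reversible for $\mu$, with spectral gap at least $1/(4m^4)$. The mean return time from $\mu$ is at most $3m^2$.*
2. *A run from $\mu$ of length polynomial in $m$ and $1/\eta$ estimates all ratios to additive error $\eta$, with probability at least $1-\eta$.*

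**Proof.** The chain is reversible for $\pi=f/f(\mathcal S)$, and its Dirichlet form is $\mathcal E/(2m^2f(\mathcal S))$. The observed chain has Dirichlet form $\mathcal E(\tilde g)/(2m^2Z)$, where $\tilde g$ is a harmonic extension of $g$ from the transversals. Lemma 4 gives the gap. By Kac's formula, the mean return time is at most $f(\mathcal S)/Z\le3m^2$.

By (4), $\langle\phi_{ij},g\rangle_\pi^2$ is at most $400m^4$ times the Dirichlet form of $g$. Expand $\phi_{ij}$ in eigenfunctions, whose eigenvalues $\lambda$ lie in $[0,1]$. It has no component at $\lambda=1$, and its coefficients satisfy $\sum_\lambda\hat\phi_\lambda^2/(1-\lambda)\le400m^4$. Its average over $n$ stationary steps therefore has second moment at most $800m^4/n$. Starting from $\mu$ multiplies this bound by at most $3m^2$.

Let $\rho_0$ and $\rho_{ij}$ be the fractions of time spent in transversals and in $ij$-defects. For polynomial $n$, Chebyshev's inequality shows that with probability $1-\eta$,

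$$|\rho_{ij}-R_{ij}\rho_0|\le\eta/(6m^2)\quad\text{for all }i\ne j.$$

The fractions sum to one, so $\rho_0\ge1/(6m^2)$. Thus $\rho_{ij}/\rho_0$ is within $\eta$ of $R_{ij}$. □

**Proof of Theorem 1.**

*Positivity.* Move each $(\ell,r)$ a fraction $\zeta$ of the way to $(1/2,1/2)$. The region $(2-\ell)(2-r)\ge2$ of the unit square is convex, so (2) is preserved. Extend each $w_t$ outside its support by geometric decay with ratio $\zeta$. This preserves log-concavity when $\zeta$ is below every ratio of positive values of $w_t$. These changes move $p$ by $O(NH\zeta)$ in $\ell_1$, while $L\ge2^{-O(B)}$. A choice $\zeta=\varepsilon2^{-O(B)}$ therefore changes the posterior and the relative value of $L$ by at most $\varepsilon/10$.

*Stages.* Choose a polynomially large $K$ so that consecutive $f_s$ differ on each set by a factor of at most $e^{\delta}$, where $\delta=1/(20m)$. Powers in $[0,1]$ preserve (2) and log-concavity, so each $f_s$ is Lorentzian. Write $\mu_s$ for its distribution on transversals.

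To sample $\mu_0$, choose a uniform trajectory and then uniform sets of $u$ elements of sizes $C_t$. The weights of $f_0$ depend only on the numbers of chosen $x,y,u,v$ elements at each time, and the constraints link only consecutive times. Dynamic programming therefore computes its ratios exactly.

*Scales.* Given nonnegative numbers $\hat R_{ij}$, the Bellman–Ford algorithm finds scales with $\hat R_{ij}\gamma_j/\gamma_i\le2$, provided that no simple cycle has $\prod(\hat R_{ij}/2)>1$. By Lemma 2, this applies to the exact ratios of $f_0$.

Suppose that the current scales make the ratios of $f_{s-1}$ at most 2. Those of $f_s$ are then at most $2e^{2\delta}<3$. Lemma 5 supplies estimates $\hat R_{ij}\in[R_{ij},R_{ij}+1/(10m)]$. By Lemma 2, every simple cycle has an arc with $R_{ij}\le1$. Its product $\prod(\hat R_{ij}/2)$ is thus at most

$$0.55\,\big(e^{2\delta}+1/(20m)\big)^m\le0.55\,e^{0.15}<1.$$

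So the update in Algorithm 1 restores the bound of 2.

*Draws.* The density of $\mu_{s-1}$ with respect to $\mu_s$ is at most 2. Starting from $\mu_{s-1}$, Lemma 5 shows that $\tau=O(m^4\log(1/\eta))$ returns bring the distribution within $\eta$ of $\mu_s$. They take at most $6m^2\tau$ steps in expectation, so a limit of $6m^2\tau/\eta$ steps is exceeded with probability at most $\eta$. By coupling, Draw($s$) is within $2s\eta$ of $\mu_s$ whenever the earlier updates succeeded.

The algorithm makes $K+1$ fresh draws and $K$ estimates. Taking $\eta$ to be a small multiple of $\varepsilon/(mK^2)$ makes the total error at most $\varepsilon/2$. Evaluating acceptance probabilities to polynomially many bits adds negligible error, and the scales have polynomial bit length. Lemma 1 turns the final transversal into the required trajectory.

*Likelihood.* For the unscaled polynomials, $Z(f_0)=N!^H2^{NH}$ and $Z(f_s)/Z(f_{s-1})=\mathbb E_{\mu_{s-1}}[f_s/f_{s-1}]$. The variable in this expectation lies in $[e^{-\delta},e^\delta]$. With a suitably smaller inverse-polynomial $\eta$, polynomially many draws estimate all $K$ expectations to relative error $\varepsilon/(4K)$ with the required probability. Their product gives $Z(f_K)$, which is $N!^H$ times the perturbed likelihood. □

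## Appendix B: Proof for Theorem 2

For part 1, a $\nu$-neighbor uses only the transitions of $\nu$, identity matrices, and matrices with equal rows. All of these are moderate, so Theorem 1 applies.

For part 2, fix positions $s<u$ and values for all other bits. Let $W_{ab}$ be the probability of the resulting pattern with $b_s=a$ and $b_u=b$. Call this choice a **witness** if either

- **(W1)** $u=s+1$ and $W_{01}W_{10}>2W_{00}W_{11}$, or
- **(W2)** $u>s+1$ and $W_{01}W_{10}\ne W_{00}W_{11}$.

If a positive $\nu$ has no witness (W2), then any two nonadjacent bits are independent given the rest. By the Hammersley–Clifford theorem, $\nu$ is then a Markov chain. For a Markov chain, the cross-ratio of $W$ at adjacent positions equals that of the transition between them. A transition that is not moderate thus gives (W1). Part 2 now follows from the next proposition, which allows zeros.

**Proposition 1.** *Suppose that $\nu$ has a witness, and has two patterns of positive probability that differ only in the last bit. Then the distinction in Theorem 2(2) is NP-hard.*

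**Strategy.** We build a four-terminal gate from the witness, chain gates into an almost perfect switch, and use switches to encode exact cover.

**Proof.** Set $b_0=b_{d+1}=0$, so that a neighbor's *increment* at $t_k$ is $b_{k+1}-b_k$. Observing all head counts is equivalent to observing the sum of the increments at each time. We may choose these sums freely, provided that some assignment of patterns realizes them.

A *terminal* is a change time that has not yet been scheduled. Its *value* is its increment plus a constant of our choice. We *pin* a change time by scheduling it alone and prescribing its increment. We *join* two terminals by scheduling them together and prescribing that their values sum to 1. The *weight* of a vector of terminal values is the prior probability that those values occur and all prescriptions hold.

*Wires.* Take two neighbors, and pin their first $d-1$ bits to the common prefix of the two given patterns. Let them share the change time $t_{d-1}$, and prescribe $b_d+b_d'=1$ there. Their final change times are terminals with values $1-b_d$ and $1-b'_d$. The vectors $01$ and $10$ have equal positive weight, and no other vector is possible.

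Joining one end of this *wire* to a terminal forces that terminal's value into $\{0,1\}$ and copies it to the other end. The other end has value 0 exactly when its neighbor is present just before it. We attach a wire to every terminal of every gate below. Wires multiply all weights by a common factor, which we omit.

*Gates.* A gate has four terminals with values in $\{0,1\}$ that sum to 2. Let $G_{ab}$ be the weight when terminals $a$ and $b$ have value 1. We construct a gate with

$$\sqrt{G_{12}G_{34}}>\sqrt{G_{13}G_{24}}+\sqrt{G_{14}G_{23}}.\tag{5}$$

Under (W1), take two neighbors. Pin all their change times except $t_{s-1},t_s,t_{s+1}$, which fixes the other bits to their witness values. Let the two share $t_s$, with total increment zero. The four terminals have values $b_s$, $1-b_{s+1}$, $b'_s$ and $1-b'_{s+1}$, which sum to 2. The weights are

$$G_{12}=G_{34}=W_{01}W_{10},\quad G_{13}=W_{11}^2,\quad G_{24}=W_{00}^2,\quad G_{14}=G_{23}=W_{00}W_{11}.$$

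So (5) is exactly the inequality in (W1).

Under (W2), take one neighbor and pin all change times except $t_{s-1},t_s,t_{u-1},t_u$. This fixes the bits before $s$ and after $u$ to their witness values. It fixes the bits strictly between $s$ and $u$ up to a common shift $\sigma\in\{-1,0,1\}$. The terminals have values

$$b_s,\quad 1-b_s+\sigma,\quad b_u-\sigma,\quad 1-b_u.$$

The case $\sigma=0$ gives $G_{13}=W_{11}$, $G_{14}=W_{10}$, $G_{23}=W_{01}$ and $G_{24}=W_{00}$. The case $\sigma=1$ contributes only to $G_{12}$, and $\sigma=-1$ only to $G_{34}$. At most one of these two shifts keeps $b_{s+1}$ in $\{0,1\}$, so $G_{12}G_{34}=0$. The other two products differ, and (5) holds after renumbering the terminals.

*Switches.* Take $2k$ gates in a row. Join terminals 3 and 4 of each odd gate to terminals 3 and 4 of the next gate. Join terminals 1 and 2 of each even gate, except the last, to terminals 1 and 2 of the next. Call the two free terminals of the first gate *positive* and those of the last gate *negative*.

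If the positive terminals read $11$, the gates alternate between the weights $G_{12}$ and $G_{34}$, and the negative terminals read $00$. This state, *on*, has weight $(G_{12}G_{34})^k$. The complementary state, *off*, has the same weight.

In the four remaining *faulty* states, each end has exactly one 1. Their weights are the entries of $(PJP^\top J)^{k-1}PJP^\top$, where

$$P=\begin{pmatrix}G_{13}&G_{14}\\G_{23}&G_{24}\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The eigenvalues of $PJP^\top J$ are $\big(\sqrt{G_{13}G_{24}}\pm\sqrt{G_{14}G_{23}}\big)^2$. By (5), each faulty state has weight $O(\lambda^k)$ relative to *on*, for a constant $\lambda<1$.

*Reduction.* Take an instance of Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). Make 200 copies of each set, and add the whole universe as a *fallback* set.

For each set $S$, chain $|S|-1$ switches by joining a negative terminal of each to a positive terminal of the next. Without faults, these switches are all on or all off. They have $|S|$ free positive terminals and $|S|$ free negative terminals. Give each element of the universe its own time, and schedule there one positive terminal of every set that contains it. Prescribe that these values sum to 1. Schedule the free negative terminals after time $H$, where they are unobserved.

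The timeline is consistent. Put the internal change times of all wires first. Next put the change times of the gates, gate by gate, with their attached wire ends. Then put the remaining joins and the element times, followed by $H$. Each wire neighbor has only one change time after the first block, so every schedule is increasing.

The fault-free assignments that satisfy all prescriptions correspond to exact covers, and they have equal weight. The fallback gives one, so the prescribed counts are feasible. With $n$ switches there are at most $6^n$ joint states. Some $k=O(n)$ therefore makes the total weight of assignments with a fault at most $0.001$ times that of the fallback cover.

Let $j$ be the wire neighbor at one free negative terminal of the fallback. Without faults, $j$ is present at time $H$ exactly when the fallback is on. If the original instance has no exact cover, $j$ is present with probability at least $1/1.001>0.99$. If it has one, there are at least 200 covers besides the fallback, and the probability is at most $1.001/201<0.01$. □

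## Appendix C: Proofs for the Corollaries

**Proof of Corollary 1.** (a) A neighbor that has just refilled cannot be empty at the next step, so $\nu(010)=0$. The patterns $011$, $110$ and $111$ have positive probability. Fixing $b_2=1$ gives a witness (W2), and Proposition 1 applies.

For (b) and (c), build wires from ordinary coins. It suffices to construct a gate that satisfies (5), since the rest of the reduction is unchanged.

(b) Take a double-counting coin with bit $b$, and schedule two wire ends at each of its two change times. Prescribe that $2b$ plus the first two values equals 2, and that the last two values sum to $2b$. The far ends of the wires read $(b,b,1-b,1-b)$. So only $G_{12}$ and $G_{34}$ are nonzero.

(c) Starting from an exact count, schedule two wire ends, then $k$ noisy readings with no changes, and then two more wire ends followed by an exact count. Choose that count so that the four values sum to 2. During the readings, the head count takes one of three consecutive values. Choose each reading so that these correspond to the noise values $n+1$, $n$ and $n-1$. Then $G_{12}G_{34}=(q(n-1)q(n+1))^k$, and the other four weights equal $q(n)^k$. So (5) holds for a sufficiently large constant $k$. □

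**Proof of Corollary 2.** Consider a node of the depth-$D$ action–observation tree, together with an action at that node. Execute the actions on its path, starting from the true belief. Let its *contribution* be the expectation of the discounted reward for the final action, multiplied by the indicator that the observations on the path occur. The value of a deterministic policy is the sum of the contributions that it selects.

If there are $n$ contributions, estimate each to within $\varepsilon/(2n)$ by simulating forward from samples supplied by Theorem 1. By Hoeffding's inequality, polynomially many samples of inverse-polynomial accuracy suffice. Backward induction maximizes the estimated sum, and the resulting policy has regret at most $\varepsilon$.

For hardness, use the instance in Proposition 1. Let all remaining neighbors other than $j$ leave at time $H+1$, and let $j$ leave at time $H+2$. At time $H$, the subject agent guesses whether the next head count is 0 or 1, and it earns 1 if it is correct. The two actions differ in value by at least $0.98$, and the better one reveals whether an exact cover exists. □
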